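# Identifying the Dishonest Sender on Two-Sender Quantum Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders share a quantum channel, and one of them may be dishonest. The receiver must either recover the honest sender's message or name the culprit. What does this guarantee cost? We answer this for all finite-dimensional memoryless two-sender channels, for classical and quantum messages, and against arbitrarily entangled jamming. If each sender shares with the receiver a private key and entanglement, of vanishing or of unlimited rate, the capacity region is the ordinary region, with the same assistance, of one explicit channel that we call the core. With keys alone it is the region of a compound family, indexed by a compact group of positive maps that need not be physical. If each input is classical or fully observable, this group has at most four elements, and the only unphysical attack that matters is complex conjugation. That attack can cost almost half of a sender's rate. For classical-quantum channels we obtain a single-letter region, which deterministic codes attain whenever the channel is not spoofable.

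## I. Introduction

A device on a shared medium can often jam its neighbours completely. Reliable communication is then impossible, but the network can still protect itself if every successful jammer is exposed.

For honest senders, the capacity regions of quantum multiple access channels were characterized in [5], [6] and [7]. External jamming of classical-quantum channels was treated in [8] and [9].

Dishonest senders on classical channels were studied by Sangwan, Bakshi, Dey and Prabhakaran [2], [3]. In [3] they introduced communication with adversary identification for two senders. They showed that deterministic codes give both senders positive rates exactly when the channel is not spoofable, and they proved inner and outer bounds on the capacity region.

Cai and Deppe [1] introduced Byzantine classical-quantum multiple access channels and left adversary identification as an open problem. They pointed out that a decoding measurement may accept a forged state, and may also destroy what a later measurement needs. The survey [4] describes the same obstacles. To our knowledge, no capacity result for adversary identification over quantum channels has been published.

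In this work we solve the problem for two senders and finite-dimensional channels, with quantum inputs as well as quantum outputs. Each sender shares a private key with the receiver, unless stated otherwise.

1. With additional entanglement, even of vanishing rate, adversary identification costs exactly the replacement of the channel $\mathcal N$ by its *core* $\mathcal N_*$. The core is obtained from one semidefinite feasibility problem (Theorem III.6(a)).
2. With keys alone, a sender knows the state he is supposed to send, so he can imitate maps that no device implements. The exact region is governed by tensor-stable positive maps (Theorem III.6(b)).
3. Classifying such maps is, to our knowledge, still open, and is tied to the existence of NPT bound entanglement [10]. For inputs that are classical or fully observable, we classify those that affect the capacity. Only complex conjugation survives (Theorem III.8).
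4. For classical-quantum channels the region is single-letter. If the channel is not spoofable, no keys are needed (Corollary III.10).

For quantum inputs these are exact reductions to capacity regions without an adversary. We do not claim single-letter formulas for those regions.

Several ingredients have earlier sources. The converse follows the indistinguishability argument behind the outer bound of [3]. Testing some blocks and reducing the noise on the others to Pauli errors is familiar from quantum key distribution [13]. Lemma III.4 follows the proof of the quantum de Finetti theorem in [14], and Lemma III.5 is a variant of the capacity bound in [10]. Theorem III.8 combines the Jordan structure of positive projections [11] with an idea of Hanche-Olsen [12]. A conjugation ambiguity also appears in self-testing [15].

## II. Preliminaries

All Hilbert spaces are finite-dimensional, and logarithms are binary. We regard a state as a functional, $\alpha(a)=\operatorname{tr}(\alpha a)$.

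An *operator system* is a subspace $S\subseteq\mathcal L(A)$ that contains $1$ and is closed under adjoints. Positivity in $S$ and in its tensor powers means positivity as a matrix. Let $\vartheta$ denote transposition. A map $e$ on $S$ is *completely positive* (CP) if $e\otimes\mathrm{id}_k$ is positive for all $k$. It is *co-CP* if $e\otimes\vartheta_k$ is positive for all $k$. A composition of two co-CP maps is CP.

We use the following standard facts [16], [17].

- A state on $S$ extends to a density operator. A unital CP map on $S$ extends to the dual of a channel (Arveson).
- A positive map whose values commute with one another is CP.
- A unital positive map $e$ on a $C^*$-algebra satisfies $e(a^2)\ge e(a)^2$ for Hermitian $a$ (Kadison).
- A unital positive projection onto a $C^*$-subalgebra is CP (Tomiyama).

A *quantum multiple access channel* is a channel $\mathcal N$ from $A\otimes B$ to $C$. Sender 1 controls $A$ and sender 2 controls $B$. We write $\mathcal N^\dagger$ for its dual, and also for tensor powers of the dual when the length is clear.

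**Definition II.1.** In a code of length $n$, each sender's message consists of uniform bits and of qubits that are maximally entangled with a reference. An estimate is *correct* if it passes the test that compares the bits and projects the qubits and the reference onto that entangled state.

Each sender shares a resource with the receiver, and the two resources are independent. There are three types $r$:

- $\mathrm{key}$: a finite random variable;
- $\mathrm{weak}$: a key and an entangled state of dimension $2^{o(n)}$;
- $\mathrm{ent}$: a key and an entangled state of any finite dimension.

The receiver's share of resource $i$, including the key, is denoted by $H_i$. Each encoder is a channel from the sender's message and share to his $n$ inputs. The decoder acts on $C^nH_1H_2$. An *ordinary* decoder outputs estimates of both messages. An *identifying* decoder may instead accuse one sender.

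**Definition II.2.** A dishonest sender may produce his $n$ inputs from his share by any quantum operation. Let $\epsilon_1$ be the supremum, over the strategies of sender 2, of the probability that the decoder neither accuses sender 2 nor estimates the message of the honest sender 1 correctly. Define $\epsilon_2$ symmetrically.

The region $\mathsf C^{\rm id}_r(\mathcal N)$ is the closure of the set of bit and qubit rates $(R_1,Q_1,R_2,Q_2)$ achievable with $\epsilon_1,\epsilon_2\to0$. The region $\mathsf C_r(\mathcal N)$ is defined in the same way for ordinary codes and honest senders.

Honest behaviour is one possible strategy. Hence two honest senders are both decoded correctly with probability at least $1-\epsilon_1-\epsilon_2$.

The channel sees its inputs only through the operator systems
$$S_A=\operatorname{span}\{(\mathrm{id}\otimes\beta)\mathcal N^\dagger(c)\},\qquad S_B=\operatorname{span}\{(\alpha\otimes\mathrm{id})\mathcal N^\dagger(c)\},$$
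where $c\ge0$ and $\alpha,\beta$ are states. The range of $\mathcal N^\dagger$ lies in $S_A\otimes S_B$. The operator systems of $\mathcal N^{\otimes n}$ are $S_A^{\otimes n}$ and $S_B^{\otimes n}$.

**Definition II.3.** An *attack* on $\mathcal N$ is a pair of unital linear maps $e:S_A\to S_A$ and $f:S_B\to S_B$ with
$$(e\otimes\mathrm{id})\mathcal N^\dagger=(\mathrm{id}\otimes f)\mathcal N^\dagger=:\mathcal N_e^\dagger. \tag{1}$$
It is *positive* if $e,f$ are positive, *stable* if all their tensor powers are positive, and *physical* if they are CP. We denote the set of physical attacks by $\mathcal P$ and the set of stable attacks by $\mathcal T$.

An attack is thus a disturbance that either sender could have caused. By the definition of $S_A$ and $S_B$, each of $e$, $f$ and $\mathcal N_e$ determines the other two linearly. We therefore often name an attack by $e$.

Attacks multiply by $(e,f)(e',f')=(ee',f'f)$, because
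$$(ee'\otimes\mathrm{id})\mathcal N^\dagger=(e\otimes f')\mathcal N^\dagger=(\mathrm{id}\otimes f'f)\mathcal N^\dagger .$$
The positive attacks form a compact set. The sets $\mathcal P\subseteq\mathcal T$ are compact semigroups containing the identity, and $\mathcal P$ is convex. By Arveson's theorem, the physical attacks are the restricted duals of the pairs of channels $(\mathcal E,\mathcal F)$ with
$$\mathcal N\circ(\mathcal E\otimes\mathrm{id})=\mathcal N\circ(\mathrm{id}\otimes\mathcal F). \tag{2}$$

Consider an ordinary code. There is an operator $\Delta_1\in S_B^{\otimes n}\otimes\mathcal L(H_2)$ such that the honest sender 1 has error probability $\tau(\Delta_1)$ whenever $B^nH_2$ is in the state $\tau$. Let $\bar\beta$ be the honest state of $B^nH_2$. The *error of sender 1 under an attack* $(e,f)$ on $\mathcal N^{\otimes n}$ is
$$\bar\beta\big((f\otimes\mathrm{id})\Delta_1\big).$$
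The error of sender 2 is defined symmetrically. These are the usual expressions for the error probabilities, with $\mathcal N^{\otimes n}$ replaced by the linear map $(\mathcal N^{\otimes n})_e$.

**Definition II.4.** For $G\subseteq\mathcal T$, the *compound region* $\mathsf C_{\rm key}(\{\mathcal N_g\}_{g\in G})$ is the closure of the set of rates of ordinary codes with keys whose errors under $g^{\otimes n}$ tend to zero uniformly in $g\in G$.

## III. Adversary Identification over Quantum Byzantine Multiple Access Channels

### A. Impact of Unphysical Attacks

We begin with two examples in which the classical picture fails. In both, the channel is a measurement and sender 2 has a classical input. We write $\delta_y$ for the indicator of his letter $y$. The achievability claims use Theorem III.6 below.

**Example 1: entanglement of rate zero beats unlimited key.** Sender 1 inputs a qubit, with Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$. Sender 2 inputs $\mathrm x$, $\mathrm z$, or a pair $(s,j)\in\{\pm1\}\times\{1,\dots,D\}$.

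- On $\mathrm x$ or $\mathrm z$, the channel measures $\mathsf X$ or $\mathsf Z$ and reports the axis and the outcome.
- On $(s,j)$, it measures $\mathsf Y$. It outputs $j$ if the outcome is $s$, and an erasure otherwise.

For any attack, (1) gives $e(a)\otimes\delta_{\rm x}=a\otimes f(\delta_{\rm x})$ for $a=(1\pm\mathsf X)/2$. Summing gives $f(\delta_{\rm x})=\delta_{\rm x}$, so $e(\mathsf X)=\mathsf X$. Likewise $e(\mathsf Z)=\mathsf Z$. If $e$ is CP, these unitaries lie in its multiplicative domain, so $e=\mathrm{id}$. With weak entanglement, adversary identification is therefore free, and $R_2=\log D$ is achievable.

With keys alone, sender 1 can prepare the complex conjugate of his codeword. This has the same effect as sender 2 reversing every sign $s$, so the receiver cannot accuse anyone and must decode. At each position, the probabilities of delivering a symbol $j$ with and without conjugation sum to at most one. In one of the two cases the output entropy is thus at most $n\log6+\frac n2\log D$. By Fano's inequality,
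$$R_2\le\tfrac12\log D+\log 6 .$$

**Example 2: entangled codewords are necessary.** Sender 1 inputs a qubit and a classical flag, so his observables are $M_2\oplus M_2$. Sender 2 inputs $j\in\{1,\dots,D\}$ or $*$. Fix an informationally complete qubit measurement $\{c_z\}$. The outputs $j$ and $z$ have the effects
$$(1\oplus0)\otimes\delta_j\qquad\text{and}\qquad(c_z^{T}\oplus0)\otimes\delta_*+(0\oplus c_z)\otimes1 .$$

Suppose that only keys are shared and that the codewords of sender 1 are fully separable across channel uses. He can then apply $\rho\oplus\rho'\mapsto0\oplus(\rho^T+\rho')$ to every letter. The output is the same as if he were honest and sender 2 always sent $*$. The receiver cannot accuse him and learns nothing about message 2. Hence $R_2=0$.

Now let $(e,f)$ be any attack. The outputs $j$ force $f(\delta_j)=t\delta_j$ with a common $t$. The outputs $z$, evaluated at an input $j$, then force
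$$e(0\oplus b)=(1-t)b^T\oplus b .$$
Applying $e\otimes e$ to a maximally entangled projector in the second summands shows that $e\otimes e$ is positive only if $t=1$. The only stable attack is therefore the identity. With codewords entangled across channel uses, keys suffice for $R_2=\log D$.

### B. Main Result

Let $\mathcal K$ be $\mathcal P$ or $\mathcal T$. Choose any idempotent $(p,q)\in\mathcal K$ for which $p$ has least rank, and put $G_{\mathcal K}=p\mathcal Kp$.

**Lemma III.1.** $G_{\mathcal K}$ is a compact group with unit $p$, and its nonempty convex subsets are single points. In particular, $G_{\mathcal P}=\{p\}$.

*Proof.* Let $g\in G_{\mathcal K}$. The closure of its powers is a compact semigroup, so it contains an idempotent $p'=\lim_j g^{k_j}$. We may take $k_j\ge2$. Since $p'=pp'p$, minimality of the rank gives $\operatorname{ran}p'=\operatorname{ran}p$, and hence $p'=p'p=p$. Any limit point of $g^{k_j-1}$ is an inverse of $g$.

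The identity of an operator system is extreme among the unital positive maps. Indeed, if it is a proper convex combination of two such maps, both fix every extreme state, and so both are the identity. Now suppose that $g$, $g'$ and their midpoint lie in $G_{\mathcal K}$. Multiplying by the inverse of the midpoint and applying this observation on $\operatorname{ran}p$ gives $g=g'$. ∎

For $\mathcal K=\mathcal P$, we call the channel $\mathcal N_*:=\mathcal N_p$ the **core** of $\mathcal N$. For $\mathcal K=\mathcal T$, we write $G:=G_{\mathcal T}$.

The core is explicit. Take $(\mathcal E,\mathcal F)$ in the relative interior of the set of pairs of channels satisfying (2), which is a semidefinite feasibility problem. Then one may take
$$\mathcal N_*=\lim_{k\to\infty}\frac1k\sum_{j=1}^k\mathcal N\circ(\mathcal E^j\otimes\mathrm{id}). \tag{3}$$
To see this, write the corresponding attack as $e=tp+(1-t)e'$ with $0<t<1$ and $e'\in\mathcal P$. The Cesàro limit $p'\in\mathcal P$ of its powers is idempotent and satisfies $p'=p'ep'$. Extremality of the identity on $\operatorname{ran}p'$ gives $p'pp'=p'$. Thus $p'$ also has least rank.

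We next study attacks on many channel uses. Let $(e,f)$ be a positive attack on $\mathcal N^{\otimes n}$, and let $I$ be a set of positions. On the positions outside $I$, choose input states $\alpha,\beta$ and an output operator $c\ge0$. Put $a'=(\mathrm{id}\otimes\beta)\mathcal N^\dagger(c)$ and $b'=(\alpha\otimes\mathrm{id})\mathcal N^\dagger(c)$. Define maps on the positions in $I$ by
$$\tilde e(a)=(\mathrm{id}\otimes\alpha)\,e(a\otimes a'),\qquad \tilde f(b)=(\mathrm{id}\otimes\beta)\,f(b\otimes b'). \tag{4}$$

**Lemma III.2.** There is a positive *marginal* attack $(e_I,f_I)$ with $e(a\otimes1)=e_I(a)\otimes1$ and $f(b\otimes1)=f_I(b)\otimes1$. Let $\lambda=\alpha(e_{I^c}(a'))$. If $\lambda=0$, the pair (4) vanishes. Otherwise it is $\lambda$ times a positive attack, which we call a *conditioned* attack.

*Proof.* For each output operator $z$ on $I$, equation (1) gives
$$(\tilde e\otimes\mathrm{id})\mathcal N^\dagger(z)=(\mathrm{id}\otimes\alpha\otimes\beta)\,\mathcal N_e^\dagger(z\otimes c)=(\mathrm{id}\otimes\tilde f)\mathcal N^\dagger(z). \tag{5}$$
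At $z=1$ this reads $\tilde e(1)\otimes1=1\otimes\tilde f(1)$. Both maps therefore send $1$ to $\lambda1$ for a common $\lambda\ge0$. They are positive, so they vanish if $\lambda=0$. Otherwise division by $\lambda$ gives an attack.

For $c=1$, the map $\tilde e$ does not depend on $\beta$, and $\tilde f$ does not depend on $\alpha$. Each determines the other, so neither depends on $\alpha$ or $\beta$. This gives the marginals. Setting $a=1$ in (4) gives the value of $\lambda$. ∎

The next lemma shows that, once the senders preprocess their inputs by $p$ and $q$, correlations across channel uses do not help an attack in $\mathcal K$.

**Lemma III.3.** If $e$ is an attack of class $\mathcal K$ on $\mathcal N^{\otimes\ell}$, then $p^{\otimes\ell}e\,p^{\otimes\ell}=g^{\otimes\ell}$ for some $g\in G_{\mathcal K}$.

*Proof.* Replace $e$ by $p^{\otimes\ell}ep^{\otimes\ell}$. Let $\mathcal H$ be the set of all its conditioned attacks on single positions. Every $h\in\mathcal H$ satisfies $php=h$.

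We claim that $\operatorname{conv}\mathcal H\subseteq\mathcal K$. For $\mathcal K=\mathcal P$ this is clear from (4). For $\mathcal K=\mathcal T$, a tensor product of any $k$ members of $\mathcal H$ is $e^{\otimes k}$ composed on both sides with CP maps, so it is positive. The $k$-th tensor power of a convex combination is a convex combination of such products. The same holds on the side of $f$, which proves the claim.

Thus $\operatorname{conv}\mathcal H\subseteq G_{\mathcal K}$, and Lemma III.1 gives $\mathcal H=\{g\}$. For $I=\{i\}$, equation (4) becomes
$$(\mathrm{id}\otimes\alpha)\,e(a\otimes a')=\alpha(e_{I^c}(a'))\,g(a).$$
The operators $a'$ span $S_A^{\otimes(\ell-1)}$, and $\alpha$ is arbitrary. Hence $e=g\otimes e_{I^c}$, with $g$ at position $i$. This holds for every $i$, so $e=g^{\otimes\ell}$. ∎

On long blocks, positive attacks look locally like mixtures of stable ones.

**Lemma III.4.** For every $\delta>0$ there is an $m$ such that, for every positive attack $e$ on $\mathcal N^{\otimes m}$, the average $\frac1m\sum_je_{\{j\}}$ lies within $\delta$ of $\operatorname{conv}\mathcal T$.

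*Proof.* Suppose there is a counterexample for every $m$. Average each one over permutations of the positions. Pass to a subsequence along which, for every $k$, the marginals on the first $k$ positions converge. The limits $e^{(k)}$ are consistent, permutation invariant, positive attacks, and $e^{(1)}\notin\operatorname{conv}\mathcal T$.

Fix finite spanning families of input states $\alpha_x,\beta_y$ and an informationally complete measurement $\{c_z\}$ on $C$. Define the *statistics* of an attack $e$ on $k$ positions by taking $x^k,y^k$ uniform and giving $z^k$ the conditional weight
$$(\alpha_{x^k}\otimes\beta_{y^k})\,\mathcal N_e^\dagger(c_{z^k}).$$
The statistics determine the attack linearly. For a positive attack they form a probability distribution.

The statistics of the $e^{(k)}$ define an exchangeable sequence $\xi_t=(x_t,y_t,z_t)$. By de Finetti's theorem, it is i.i.d. conditionally on its limiting empirical distribution $P$. The law of $\xi_{t+1},\dots,\xi_{t+k}$ given $\xi_1,\dots,\xi_t$ is $\mathbb E[P^{\otimes k}\mid\xi_1,\dots,\xi_t]$, which converges almost surely to $P^{\otimes k}$. By (5), this conditional law is the statistics of a positive attack.

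By compactness, almost surely every $P^{\otimes k}$ is the statistics of a positive attack. Let $(e_P,f_P)$ be that attack for $k=1$. For general $k$ it must be $(e_P^{\otimes k},f_P^{\otimes k})$, which has the same statistics. Thus $e_P\in\mathcal T$ almost surely. It follows that $e^{(1)}=\mathbb E\,e_P\in\operatorname{conv}\mathcal T$, a contradiction. ∎

Finally, quantum information cannot pass through an unphysical stable map.

**Lemma III.5.** Let $e$ be a unital map on an operator system $S$, all of whose tensor powers are positive. Let $\Lambda_n$ be channels of dimension $d_n\to\infty$ whose entanglement fidelities tend to one. If each $\Lambda_n^\dagger$ is a sum of maps $v\circ e^{\otimes n}\circ w$ with $v,w$ CP, then $e$ is CP.

*Proof.* The map $e\otimes\Lambda_n^\dagger$ is positive because $e^{\otimes(n+1)}$ is. It remains positive when $\Lambda_n$ is twirled over the unitary group. The twirled dual is $y\mapsto t_ny+(1-t_n)\operatorname{tr}(y)1/d_n$, with $t_n\to1$. Apply the resulting positive map to a fixed positive element of $S\otimes M_k\subseteq S\otimes M_{d_n}$, and let $n\to\infty$. ∎

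The lemma applies to the qubits of sender 1 in an ordinary code with keys, under a stable attack $e^{\otimes n}$. For fixed keys and message bits, $v$ is the dual of his encoder, and
$$w=(\mathrm{id}\otimes\beta)\,\mathcal N^\dagger\,\mathcal D^\dagger, \tag{6}$$
where $\beta$ is the input of sender 2 and $\mathcal D$ is the decoder restricted to those qubits.

**Theorem III.6.** For every finite-dimensional two-sender quantum multiple access channel $\mathcal N$:

(a) $\mathsf C^{\rm id}_r(\mathcal N)=\mathsf C_r(\mathcal N_*)$ for $r\in\{\mathrm{weak},\mathrm{ent}\}$;

(b) $\mathsf C^{\rm id}_{\rm key}(\mathcal N)=\mathsf C_{\rm key}(\{\mathcal N_g\}_{g\in G})$.

Achievability holds even if the dishonest sender chooses his own key, together with the joint state of his inputs and the receiver's share of his resource.

*Proof.* Let $\mathcal K=\mathcal P$ in case (a) and $\mathcal K=\mathcal T$ in case (b).

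**Converse.** Take an identifying code and $(g,h)\in\mathcal K$. In scenario 1, sender 1 is honest and sender 2 transforms his honest input by $h^{\otimes n}$. In scenario 2, sender 2 is honest and sender 1 transforms his by $g^{\otimes n}$.

Both strategies are available. In case (a), the dishonest sender applies a channel to his codeword. In case (b), sender 2 knows his honest input state $\beta$ given his key, and prepares a state extending $\beta\circ h^{\otimes n}$. Sender 1 does likewise.

By (1), the state of $C^nH_1H_2$ is the same in both scenarios. Sender 2 is therefore accused with probability at most $\epsilon_2$ in scenario 1 as well. Replace all accusations by arbitrary estimates. In the resulting ordinary code, sender 1 has error at most $\epsilon_1+\epsilon_2$ under $g^{\otimes n}$, and by symmetry so does sender 2. This holds for every $g\in G_{\mathcal K}$.

**The inner code.** For achievability, fix an achievable point of the right-hand side and a small $\varepsilon>0$. Take an ordinary code of some length $\ell$, with rates within $\varepsilon$ of that point and errors at most $\varepsilon$ under $g^{\otimes\ell}$ for all $g\in G_{\mathcal K}$.

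Let sender 1 preprocess his codeword by $p^{\otimes\ell}$. If $p$ is CP, he applies a channel. If not, we are in case (b), and Lemma III.5 shows that $Q_1=0$. We then drop his quantum message and replace each codeword $\alpha$ by a state extending $\alpha\circ p^{\otimes\ell}$. Sender 2 does the same with $q$.

For an attack $e$ on $\mathcal N^{\otimes\ell}$, equation (1) gives
$$(p^{\otimes\ell}\otimes q^{\otimes\ell})\,\mathcal N_e^\dagger=(p^{\otimes\ell}e\,p^{\otimes\ell}\otimes\mathrm{id})\,\mathcal N^\dagger .$$
By Lemma III.3, the modified code has errors at most $\varepsilon$ under *every* attack of class $\mathcal K$ on $\mathcal N^{\otimes\ell}$.

**Blocks and pilots.** A *block* consists of $m$ inner codewords, and $\mathcal M=\mathcal N^{\otimes\ell m}$ is the block channel. In each block, a sender is in data mode $0$ or in pilot mode $1$. Let $\alpha^u$ and $\beta^v$ be the honest states, in modes $u$ and $v$, of each sender's block input together with the receiver's share for that block.

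In data mode, the sender runs $m$ independent copies of the inner code. Let $\eta_1(\tau)$ be the expected fraction of sender 1's inner messages that are decoded incorrectly when $\beta^0$ is replaced by $\tau$. This is a linear functional, which sees the input part of $\tau$ only through $S_B^{\otimes\ell m}$. Define $\eta_2$ symmetrically.

*Case (a).* Take $m=1$. A pilot is half of a maximally entangled state shared with the receiver. Call an attack on $\mathcal M$ *admissible* if it is physical.

*Case (b).* Choose $m$ by Lemma III.4, applied to $\mathcal N^{\otimes\ell}$, so that both expected error fractions are at most $2\varepsilon$ under every positive attack on $\mathcal M$. This is possible because the error of the $j$-th inner message is a linear function of the $j$-th marginal attack.

A pilot is now drawn uniformly from a finite spanning family of states of the block input, $\{\alpha_x\}$ or $\{\beta_y\}$. Its label is part of the key and is the receiver's share. Call $(e,f)$ *admissible* if all $\alpha_x\circ e$ and $\beta_y\circ f$ are states. As the families increase to dense sets, the admissible attacks form compact sets that decrease to the positive attacks. We choose the families so large that both error fractions are at most $3\varepsilon$ on the admissible set.

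In both cases, every admissible attack satisfies
$$\eta_1\big(\beta^0\circ(f\otimes\mathrm{id})\big)\le3\varepsilon,\qquad\eta_2\big(\alpha^0\circ(e\otimes\mathrm{id})\big)\le3\varepsilon. \tag{7}$$

**Consistent observations are harmless.** Consider tables indexed by the modes $(u,v)\in\{0,1\}^2$. Put
$$\mathcal O_1=\big\{(\mathcal M(\alpha^u\otimes\tau^v))_{u,v}\big\},\qquad\mathcal O_2=\big\{(\mathcal M(\sigma^u\otimes\beta^v))_{u,v}\big\}.$$
Here $\sigma^u,\tau^v$ range over all states of the respective input and share, and $\mathcal M$ acts trivially on the shares. The compact set $\mathcal O_i$ contains the tables that are compatible with sender $i$ being honest.

We claim that if the table of $(\tau^0,\tau^1)$ also lies in $\mathcal O_2$, then $\eta_1(\tau^0)\le3\varepsilon$.

For a state $\omega$ of an input and a share, define $\hat\omega(a)=\operatorname{tr}_{\rm input}[\omega(a\otimes1)]$ on the operator system of that input. The hypothesis says that, for some $\sigma^0,\sigma^1$,
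$$(\hat\alpha^u\otimes\hat\tau^v)\mathcal M^\dagger=(\hat\sigma^u\otimes\hat\beta^v)\mathcal M^\dagger\qquad\text{for all }u,v. \tag{8}$$
The pilot maps $\hat\alpha^1$ and $\hat\beta^1$ are injective. Take $u=v=1$ and apply arbitrary functionals to the second factor. Every functional on $S_B^{\otimes\ell m}$ factors through $\hat\beta^1$, so the range of $\hat\sigma^1$ lies in the range of $\hat\alpha^1$. Thus $\hat\sigma^1=\hat\alpha^1e$ for a linear map $e$. Likewise $\hat\tau^1=\hat\beta^1f$.

Cancelling $\hat\alpha^1\otimes\hat\beta^1$ in (8) gives equation (1) for $\mathcal M$. It follows that $e(1)$ and $f(1)$ are the same multiple of the identity. Since $\operatorname{tr}\sigma^1=1$, both maps are unital.

The attack $(e,f)$ is admissible. In case (a), $e$ is a positive multiple of the CP map $\vartheta\circ\hat\sigma^1$. In case (b), positivity of $\hat\sigma^1$ makes every $\alpha_x\circ e$ positive. The same holds for $f$.

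Finally, (8) with $(u,v)=(1,0)$ gives
$$(\hat\alpha^1\otimes\hat\tau^0)\mathcal M^\dagger=(\hat\alpha^1e\otimes\hat\beta^0)\mathcal M^\dagger=(\hat\alpha^1\otimes\hat\beta^0f)\mathcal M^\dagger .$$
Hence $\hat\tau^0=\hat\beta^0f$, and (7) proves the claim.

By compactness, there is a $\delta>0$ such that
$$\text{the table of }(\tau^0,\tau^1)\text{ is within }2\delta\text{ of }\mathcal O_2\quad\Longrightarrow\quad\eta_1(\tau^0)\le4\varepsilon, \tag{9}$$
and such that the same holds with the senders exchanged.

**Encoding strategy.** We use $L$ blocks, and hence $mL$ inner messages per sender. Each bit position of the inner message is protected by a binary code of length $mL$, and each qubit position by a stabilizer code of that length. These outer codes correct any $11\varepsilon mL$ errors. By the classical and quantum Gilbert–Varshamov bounds [18], their asymptotic rates tend to one as $\varepsilon\to0$.

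Using his key, each sender pads all bits and qubits of his outer codewords with independent uniform bit flips and Pauli operators. His key also selects the mode of each block independently, with pilot probability $\varepsilon$. In a pilot block he discards the corresponding inner messages.

**Decoding strategy.** The receiver knows the modes $(u_t,v_t)$ of every block $t$. He proceeds as follows and stops at the first accusation.

1. He accuses a sender whose fraction of pilot blocks lies outside $[\varepsilon/2,2\varepsilon]$.
2. He tests each block independently with probability $\varepsilon$. A test is an informationally complete measurement of the output and both shares. Linear inversion gives a bounded unbiased estimate $Z_t$ of the measured state. Let $\hat T_{uv}$ be the mean of $Z_t$ over the tested blocks with modes $(u,v)$, or zero if there are none.
3. If $\operatorname{dist}(\hat T,\mathcal O_1)>\delta$, he accuses sender 1. If $\operatorname{dist}(\hat T,\mathcal O_2)>\delta$, he accuses sender 2.
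4. He applies the inner decoder to the untested blocks with modes $(0,0)$, and inserts fixed symbols for all other blocks. He then removes the pads and decodes the outer codes.

No block is both tested and decoded, so the two kinds of measurement cannot disturb each other.

**Error analysis.** By symmetry, let sender 1 be honest. Fix the key of sender 2 and an arbitrary joint state of his inputs and the receiver's shares of his resource. We may assume that his key passes step 1. Then each of his modes $v$ occurs in $L_v\ge\varepsilon L/2$ blocks. For the analysis, we run the inner decoders whatever the tests show.

Fix a record of modes and test outcomes. The map from the padded symbols of sender 1 to their estimates is CP and does not depend on his pad. Averaging over the pad turns it into a subnormalized mixture of bit flips and Pauli errors. The weight of each error pattern is its joint probability with the record in the following experiment: all inner messages of sender 1 are independent uniform bits and halves of Bell pairs, and the errors are read off by comparing bits and by Bell measurements. It suffices to analyze this experiment.

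In it, everything that sender 1, the channel and the receiver do in block $t$ amounts to a measurement of sender 2's systems in that block. Reveal the outcomes in order. Let $\tau_t$ be the state of those systems given all earlier outcomes. Let $V_t$ be the fraction of sender 1's inner messages in error if block $t$ is decoded, and zero otherwise. With $\pi_1=\varepsilon$ and $\pi_0=1-\varepsilon$,
$$\mathbb E\big[\mathbf 1\{t\text{ tested},\,u_t=u\}\,Z_t\mid\text{past}\big]=\varepsilon\pi_u\,\mathcal M(\alpha^u\otimes\tau_t).$$
Moreover, $\mathbb E[V_t\mid\text{past}]\le\eta_1(\tau_t)$ if $v_t=0$, and $V_t=0$ if $v_t=1$.

Let $\tau^v$ be the mean of $\tau_t$ over the blocks with $v_t=v$. Apply Azuma's inequality to the sums of these variables, entry by entry, and to the block counts. With probability $1-e^{-\Omega(L)}$, uniformly in the strategy, all of the following hold:

- sender 1 passes step 1, and at most $2\varepsilon L$ blocks are tested;
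- $\hat T$ is within $\delta$ of the table of $(\tau^0,\tau^1)$, which belongs to $\mathcal O_1$;
- $\sum_tV_t\le(\eta_1(\tau^0)+\varepsilon)L$.

On this event, sender 1 is not accused. If sender 2 is not accused either, (9) gives $\sum_tV_t\le5\varepsilon L$. At most $6\varepsilon L$ further blocks are lost to pilots and tests. At most a fraction $11\varepsilon$ of the inner messages is therefore wrong, and the outer codes correct all errors.

By step 1, a supply of $2\varepsilon L$ pilots per sender suffices. In case (a), they add entanglement of rate $O(\varepsilon)$. For $r=\mathrm{weak}$, we choose the inner code with entanglement rate at most $\varepsilon$. Letting $\varepsilon\to0$ sufficiently slowly with the code length completes the proof. ∎

If $\mathcal N$ is injective as a linear map, (1) forces $e\otimes\mathrm{id}=\mathrm{id}\otimes f$, so the identity is the only attack. Adversary identification then costs no rate under any of the three resources.

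We now determine $G$ for a large class of channels.

**Definition III.7.** The channel $\mathcal N$ is *regular* if each of $S_A$ and $S_B$ either consists of commuting operators or is closed under multiplication.

The first alternative covers classical inputs. The second covers *fully observable* inputs, $S_A=\mathcal L(A)$. This condition means that any two distinct input states of the sender give distinct outputs for some input of the other sender. Both examples above are regular.

**Theorem III.8.** Let $\mathcal N$ be regular. Then every idempotent stable attack is physical, so the unit $p$ of $G$ defines a core. For every $(g,h)\in G$, each of $g$ and $h$ is CP or co-CP. The group $G$ is isomorphic to a subgroup of $\mathbb Z_2\times\mathbb Z_2$.

*Proof.* We treat the side of sender 1; the other side is identical. If $S_A$ is commutative, every positive map on it is CP. So let $S_A$ be an algebra. With $\{a,b\}=ab+ba$, we have
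$$2\{a\otimes c,\,b\otimes d\}=\{a,b\}\otimes\{c,d\}+[a,b]\otimes[c,d]. \tag{10}$$

*Idempotents.* Let $p$ be a unital idempotent with $p$ and $p\otimes p$ positive. Let $\omega$ be the normalized trace composed with $p$, and let $s\in S_A$ be the support projection of $\omega$. Then $p(1-s)=0$. The Cauchy–Schwarz inequality for the states $\alpha\circ p$ gives $p(a)=p(sas)$.

Put $\kappa(a)=s\,p(a)\,s$ and $J=\operatorname{ran}\kappa$. On the algebra $sS_As$, the map $\kappa$ is unital, positive and idempotent, and it preserves the faithful state $\omega$. For Hermitian $a\in J$, Kadison's inequality gives $\kappa(a^2)\ge a^2$. Applying $\omega$ forces equality, so $a^2\in J$. Hence $J$ is closed under anticommutators.

The same argument, applied to $\kappa\otimes\kappa$ and $\omega\otimes\omega$, shows that $J\otimes J$ is closed under anticommutators. For $a,b\in J$, equation (10) now gives $[a,b]\otimes[a,b]\in J\otimes J$. Therefore $[a,b]\in J$, and $J$ is a $C^*$-algebra. By Tomiyama's theorem, $\kappa$ is CP.

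Let $\psi$ be the restriction of $p$ to $J$. Then $s\psi(a)s=a$, $\kappa\psi=\mathrm{id}_J$ and $\psi\kappa=p$. Compressing the first factor of the positive map $\psi\otimes\psi$ by $s$ shows that $\mathrm{id}_J\otimes\psi$ is positive on $J\otimes J$. Choi's criterion, applied to each matrix summand of $J$, shows that $\psi$ is CP. Hence $p$ is CP.

Thus $\mathcal P$ and $\mathcal T$ have the same idempotents, and the unit of $G$ has least rank in both.

*Group elements.* Let $p$ now be the unit of $G$, and let $g\in G$. The map $\phi=\kappa g\psi$ is unital on $J$ and has the inverse $\kappa g^{-1}\psi$. Both maps are positive, and so are their tensor squares. For Hermitian $a$, Kadison's inequality gives
$$a^2\ge\phi^{-1}\big(\phi(a)^2\big)\ge a^2 .$$
So $\phi$ preserves anticommutators, and likewise $\phi\otimes\phi$ does. From (10),
$$\phi([a,b])\otimes\phi([c,d])=[\phi(a),\phi(b)]\otimes[\phi(c),\phi(d)].$$

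If $J$ is commutative, $\phi$ is multiplicative. Otherwise fix $c,d$ with $[c,d]\ne0$. Taking $(a,b)=(c,d)$ gives $\phi([c,d])=\pm[\phi(c),\phi(d)]\neq0$. The same sign then holds for all $a,b$. Thus $\phi$ is an automorphism or an anti-automorphism, and $g=\psi\phi\kappa$ is CP or co-CP.

*Order of the group.* Assign to each element of $G$ one of four types, CP or co-CP on each side. If $g$ and $g'$ have the same type, then $gg'\in p\mathcal Pp=\{p\}$ by Lemma III.1. In particular $g^2=p$, and hence $g=g'$. So $G$ has at most four elements, each of order at most two. ∎

To obtain entropic formulas we use Winter's theorem [5]. It states that the capacity region of a classical-quantum multiple access channel is the closed convex hull of the rate pairs with
$$R_1\le I(X;C|Y),\qquad R_2\le I(Y;C|X),\qquad R_1+R_2\le I(XY;C) \tag{11}$$
for independent inputs $X$ and $Y$.

**Corollary III.9.** Let $\mathcal N$ be regular, and let only keys be shared.

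(a) The region for classical messages with adversary identification is the closure of the set of pairs with
$$\ell R_1\le I(X;C^\ell|Y\Theta),\quad \ell R_2\le I(Y;C^\ell|X\Theta),\quad \ell(R_1+R_2)\le I(XY;C^\ell|\Theta)$$
for some $\ell$ and some finite ensembles of states $\alpha_X$ on $A^\ell$ and $\beta_Y$ on $B^\ell$. Here $X,Y,\Theta$ are independent, $\Theta$ is uniform on $G$, and the output is $\mathcal N_\Theta^{\otimes\ell}(\alpha_X\otimes\beta_Y)$.

(b) A rate tuple with $Q_1,Q_2>0$ lies in $\mathsf C^{\rm id}_{\rm key}(\mathcal N)$ if and only if it lies in $\mathsf C_{\rm key}(\mathcal N_*)$.

*Proof.* We evaluate the compound region of Theorem III.6(b).

(a) For the converse, average the errors over $\Theta$, fix the best values of the keys, and apply Fano's inequality and the Holevo bound.

For achievability, the maps $\mathcal N_g$ are distinct and finite in number. A training prefix of length $o(n)$ therefore reveals $g$ with vanishing error. In each subsequent group of $\ell$ channel uses, sender 1 draws a uniform $\theta\in G$ from his key and sends $\alpha_x\circ\theta^{\otimes\ell}$. The output is $\mathcal N_{\theta g}^{\otimes\ell}(\alpha_x\otimes\beta_y)$. The elements $\Theta=\theta g$ are independent, uniform and known to the receiver. Apply (11) to the channel with output $\Theta C^\ell$, which does not depend on $g$.

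(b) Necessity holds because $p\in G$. Conversely, suppose that $\mathcal N_*$ supports $Q_1,Q_2>0$, and let $(g,h)\in G$. Since $g^2=p$, we have $\mathcal N_*^\dagger=(g\otimes h)\mathcal N^\dagger$. Lemma III.5 therefore applies to codes for $\mathcal N_*$, with the state $\beta\circ h^{\otimes n}$ in place of $\beta$ in (6). It shows that $g$ is CP, and by symmetry so is $h$. Hence $G=\{p\}$. ∎

We finish with the channels of [1]. Let $\mathtt W(x,y)$ be a classical-quantum channel. Its core $\mathtt W_*$ is again classical-quantum and is given by (3), with stochastic matrices as $\mathcal E$ and $\mathcal F$.

Following [3], we call $\mathtt W$ *spoofable* if, possibly after exchanging the senders, there are conditional distributions $\mu,\nu$ such that, for all $x',\tilde x,\tilde y$,
$$\sum_y\nu(y|\tilde x,\tilde y)\,\mathtt W(x',y)=\sum_y\nu(y|x',\tilde y)\,\mathtt W(\tilde x,y)=\sum_x\mu(x|\tilde x,x')\,\mathtt W(x,\tilde y). \tag{12}$$

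**Corollary III.10.** For classical messages and private keys, the capacity region of a two-sender classical-quantum channel $\mathtt W$ with adversary identification is the region (11) of $\mathtt W_*$. If $\mathtt W$ is not spoofable, deterministic codes without keys attain this region. If it is spoofable, one of the senders cannot transmit even one bit with such codes.

*Proof.* Both operator systems are commutative, so $\mathcal T=\mathcal P$ and $G=\{p\}$. The first claim follows from Theorem III.6(b) and Winter's theorem.

Suppose that (12) holds. As in [3], substitute two independent random codewords of sender 1 for $x',\tilde x$, and a random codeword of sender 2 for $\tilde y$. This gives three scenarios with the same output state. When the two messages of sender 1 differ, every decision is wrong in at least one scenario. So $2\epsilon_1+\epsilon_2\ge1/2$ whenever sender 1 has at least two messages.

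Now let $\mathtt W$ be non-spoofable. Since (12) is linear in $\mathtt W$, an informationally complete measurement of the output gives a non-spoofable classical channel. By [3, Theorem 4], such a channel has deterministic identifying codes with positive rates for both senders and vanishing error. Take one of length $\lceil\sqrt n\rceil$. For large $n$, its message sets have sizes $n^2\le N_i\le2^{O(\sqrt n)}$.

We apply Ahlswede's elimination technique [19] to a code of length $n$ from Theorem III.6, with errors at most $\varepsilon$ even when the dishonest sender chooses his key. Absorb all randomness of the encoders into the keys, and sample $N_i$ independent keys for sender $i$. Fix a key and an input word of sender 2. By Hoeffding's inequality, the mean error over the sampled keys of sender 1 exceeds $2\varepsilon$ with probability at most $e^{-2\varepsilon^2n^2}$. There are only $2^{O(n)}$ pairs of a sampled key and an input word. Hence some sample works for all of them, and for both senders.

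Precede this code by two copies of the short code. In copy $i$, sender $i$ transmits the index of his key, while the other sender transmits an independent dummy index. All indices are treated as parts of the uniform messages, so the encoders are deterministic. The receiver adopts the first accusation that occurs, and otherwise uses the decoded keys.

The key decoded for the dishonest sender is independent of the honest sender's key index and main message, because it comes from a copy that carries only a dummy of the honest sender. The total error is therefore at most $2\varepsilon+o(1)$, and the prefixes cost no rate. ∎

## IV. Conclusion and Future Directions

We have reduced adversary identification over two-sender quantum multiple access channels to communication without an adversary. The disturbances that either sender could have caused form a semigroup, and an idempotent of least rank captures their cost. With shared entanglement, this leaves a single channel. With keys alone and regular channels, it leaves that channel and at most three conjugates. The examples show that conjugation can cost almost half of a sender's rate, and that entangled codewords can be needed to give a sender any rate at all.

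Three questions remain. For non-regular channels, Theorem III.6(b) is exact, but we have not classified $G$. For quantum inputs, we have not determined when the keys can be removed. With three or more senders, attacks that implicate different pairs need not compose, so the construction of the core does not carry over directly.
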